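# On the singular limit of controlled entry-exit phenomena in fast-slow systems of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the singular limit of a class of fast-slow control systems with entry-exit phenomena and any number of slow and fast variables. The fast variables are nonnegative and have a cooperative, irreducible linearization. The control takes values in a compact convex set and acts affinely on the slow dynamics only. At each turning point we assume that the growth of the fast variables restores stability, and that two controls destroy it at different positive rates. We prove that, on bounded intervals of a time variable that resolves both timescales, the whole set of controlled trajectories converges in the Hausdorff metric to the solution set of an explicit limit system. Its solutions may graze, slide along the turning set, or perform infinitely many entry-exit processes in finite time. Every one of them is a limit of true trajectories.

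It follows that the optimal value of every continuous cost converges. Under an a priori bound on the total size of the bursts, the minimum time to reach a superlevel set converges for all but countably many levels. Finite sequences of entry-exit processes are dense among the limit solutions that do not start at a turning point. In a toy model started at a turning point, the time-optimal limit solution is an explicit infinite cascade.

## 1 Introduction

The optimal control of fast-slow systems rests on order reduction: one solves a problem at $\varepsilon=0$ and proves that it approximates the problem at small $\varepsilon>0$. This is well understood when the fast dynamics are stable or ergodic [2, 3, 4]. Many epidemic, predator-prey and laser models behave differently. Their orbits come exponentially close to an invariant manifold, follow it past a turning point where it loses stability, and leave it in a burst. This *entry-exit process* then repeats.

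Borsotti, Kuehn and Sensi [1] studied the optimal control of such repetitions. For planar systems with monotone slow flow, they minimized time over finite sequences of singular slow and fast arcs. They also observed that infinitely many entry-exit processes can fit into a finite slow time. They exclude such sequences, and their general existence theorem assumes a lower bound on the duration of each process in nearly optimal strategies.

This raises a more basic question: what is the limit of the control system itself? An answer must account for everything that measurable, $\varepsilon$-dependent controls can achieve, and for nothing more. We give one for systems of the form

$$
\dot y=\varepsilon g(y,z,\varepsilon,u)+h(y,z,\varepsilon)z,\qquad \dot z=A(y,z,\varepsilon)z, \tag{1}
$$

where $y\in\mathbb R^n$, $z\in[0,\infty)^m$, and $h$ and $A$ are matrices. We write $|z|=\sum_i|z_i|$ and assume the following.

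**(a)** The control is measurable, with values in a compact convex subset $U$ of a Euclidean space. The functions $g,h,A$ are smooth and grow at most linearly in $(y,z)$, uniformly for $\varepsilon\in[0,1]$ and $u\in U$. The function $g$ is affine in $u$.

**(b)** The off-diagonal entries of $A$ are nonnegative for $z\ge0$, and $A(y,0,0)$ is irreducible. For $m=1$ this is no restriction.

By the Perron–Frobenius theorem, $A(y,0,0)$ has a simple real eigenvalue $f(y)$, and all its other eigenvalues have smaller real part. The right and left eigenvectors $\mathbf e(y)$ and $\mathbf e^*(y)$ are positive. We normalize them by $|\mathbf e|=\mathbf e^*\mathbf e=1$. The *turning set* is $\Sigma=\{f=0\}$.

**(c)** At every $y\in\Sigma$,
$$b(y):=-\nabla f(y)\cdot h(y,0,0)\mathbf e(y)>0,$$
and $a(y,u):=\nabla f(y)\cdot g(y,0,0,u)$ takes at least two different positive values as $u$ ranges over $U$.

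Other controls may give $a\le0$, so the slow flow need not be monotone.

We regard controls as functions of the slow time $\tau=\varepsilon t$, and we introduce

$$
s=\int_0^t(\varepsilon+|z|)\,dt,\qquad w=-\varepsilon\log|z|.
$$

The time $s$ advances during both slow and fast motion, and a prime denotes $d/ds$. The variable $w$ records the accumulated contraction. For $\varepsilon>0$, the state $X=(y,z,w)$ lies in
$$\Delta_\varepsilon=\{z\ge0,\ z\neq0,\ w=-\varepsilon\log|z|\}.$$

The *limit system* evolves in $\Delta_0=\{z\ge0,\ w\ge0,\ w|z|=0\}$ according to

$$
\tau'=\alpha,\qquad y'=\alpha\,g(y,0,0,u(\tau))+h(y,z,0)\beta,\qquad z'=A(y,z,0)\beta,\qquad w'=-\alpha f(y). \tag{2}
$$

Here $\alpha(s)\ge0$ and $\beta(s)\in[0,\infty)^m$ are measurable and satisfy

$$
\alpha+|\beta|=1,\qquad \beta=0\ \text{ if } w>0,\qquad \beta=z/|z|\ \text{ if } z\ne0. \tag{3}
$$

A *limit solution* is a Lipschitz curve satisfying (2)–(3) almost everywhere. Its maximal intervals with $w>0$ are *slow arcs*, and those with $z\neq0$ are *fast arcs*. A state with $z=0$ and $w=0$ is an *entry point*, an *exit point* or a *turning point* according as $f<0$, $f>0$ or $f=0$. Let $\mathcal T$ be the set of turning points. A limit solution is *regular* if it avoids $\mathcal T$.

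For $\varepsilon\ge0$, let $\mathcal S_\varepsilon(X)\subset C([0,S])$ be the set of all controlled curves $s\mapsto(\tau,y,z,w)$ starting at $X$ with $\tau=0$. Our main result is the following.

**Theorem 1.** *Assume (a)–(c). Let $X_\varepsilon\in\Delta_\varepsilon$ converge to $X_0\in\Delta_0$ as $\varepsilon\to0$, and fix $S>0$.*

*(i) The set $\mathcal S_0(X_0)$ is nonempty and compact. In the Hausdorff metric of $C([0,S])$, it depends continuously on $X_0$ and*
$$\mathcal S_\varepsilon(X_\varepsilon)\longrightarrow\mathcal S_0(X_0).$$

*(ii) If $X_0\notin\mathcal T$, regular solutions are dense in $\mathcal S_0(X_0)$. A regular solution has finitely many arcs. Its control, applied without change to (1), produces trajectories converging to it.*

*(iii) For every continuous $J\colon C([0,S])\to\mathbb R$,*
$$\inf_{\mathcal S_\varepsilon(X_\varepsilon)}J\longrightarrow\min_{\mathcal S_0(X_0)}J,$$
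*and asymptotically optimal trajectories accumulate only at minimizers of the limit problem.*

*(iv) Suppose also that for every $T$ there is $C_T$ such that, for small $\varepsilon$ and all controls,*
$$\int_0^{T/\varepsilon}|z|\,dt\le C_T. \tag{4}$$
*Let $\varphi(y,z)$ be continuous. For $\varepsilon\ge0$, let $T_\varepsilon(c)$ be the infimum of the slow times in which $\{\varphi\ge c\}$ can be reached from $X_\varepsilon$, with no bound imposed on $s$. Then $T_0(c)$ is attained whenever it is finite, and*
$$T_0(c)\le\liminf_{\varepsilon\to0}T_\varepsilon(c)\le\limsup_{\varepsilon\to0}T_\varepsilon(c)\le T_0(c^+).$$
*In particular, $T_\varepsilon(c)\to T_0(c)$ for all but countably many $c$.*

The difficult part is that every limit solution can be realized. At a turning point, the limit system can have several solutions for one control. A solution can also alternate between sliding along $\mathcal T$ and accumulating bursts infinitely often. We cannot simply reuse its control, and that control may already saturate the constraints. Appendix A shows that (i) can fail without the condition on $a$ in (c).

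For the planar systems of [1], with $0<u_m\le u\le u_M$ and $u_m<u_M$, condition (c) says that at the turning point the eigenvalue crosses zero transversally and $h<0$. The toy model of [1] satisfies (a)–(c) and (4). We do not treat degenerate turning points or reducible $A$, and we claim no rate of convergence.

### 1.1 The toy model

Infinite cascades are needed even in the simplest example,

$$
\dot y=\varepsilon u-z,\qquad \dot z=zy,\qquad u\in[u_m,u_M],\quad 0<u_m<u_M. \tag{5}
$$

**Theorem 2.** *In (5), let $X_\varepsilon\to(0,0,0)$, as happens for the equilibria $(y,z)=(0,\varepsilon u_m)$. The minimum slow time needed to reach $z\geq\hat z>0$ converges to*
$$\frac{4\sqrt{2\hat z}}{u_M-u_m}.$$
*Up to its arrival at the target, the optimal limit solution is unique. It has infinitely many slow arcs, accumulating at $\tau=0$. On each arc the control is $u_m$ during the first half and $u_M$ during the second. Each arc is longer than the previous one by the factor*
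$$\frac{3u_M+u_m}{u_M+3u_m}.$$

### 1.2 Related works

The entry-exit function is treated geometrically in [5, 6], and in several dimensions in [7, 8, 9, 10]. These works concern uncontrolled passages or prescribed finite itineraries. The variable $w$ is taken from Hsu [6] and Hsu and Ruan [7]. The time $s$ is modeled on the graph completions of impulsive control [11].

Near $\mathcal T$, the limit system behaves like a ball bouncing elastically on a floor. Nonuniqueness for such systems goes back to Bressan and Schatzman [12, 13]; see also [14]. Their penalty approximations are studied in [13, 15]. Smoothing of discontinuous control systems is studied in [16], under a one-sided Lipschitz condition, and in [17]. Accumulating switchings go back to Fuller [18], and their removal by penalization is studied in [19]. To our knowledge, none of these results gives the set convergence in Theorem 1.

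Our proof borrows two further ideas: the Toda energy used for laser equations [20], and slowly varying majorants in the style of Tao's frequency envelopes [21]. The main new step is a linear construction that corrects an arbitrarily long sequence of approximate bounces, with a bound independent of their number.

### 1.3 Outline of the paper

Section 2 solves the toy model. Section 3 proves compactness and describes limit solutions. Section 4 constructs the controls needed near a turning point. Section 5 completes the proof of Theorem 1 and applies it to an epidemic model.

## 2 The toy model in the singular limit

*Proof of Theorem 2.* Here $f=y$, $a=u$ and $b=1$. Along a limit solution, $(z-w)'=y$. Thus slow arcs turn into fast arcs at exit points, and conversely at entry points. Fast arcs conserve $y^2/2+z$. They go from $y=r>0$ to $y=-r$ and reach the height $r^2/2$.

Consider a slow arc of duration $\ell$ from $y=-r$ to $y=r'$. Since $y$ is strictly increasing and $\int_0^\ell y\,d\tau=0$, both $r$ and $r'$ are positive. Integration by parts gives

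$$
r'+r=\int_0^\ell u\,d\tau,\qquad r'-r=\int_0^\ell\Big(\frac{2\tau}{\ell}-1\Big)u\,d\tau\le\frac{u_M-u_m}{4}\,\ell. \tag{6}
$$

Equality holds exactly for the control in the statement. In that case $r'=(3u_M+u_m)\ell/8$ and $r=(u_M+3u_m)\ell/8$.

A solution reaching the target has a slow arc with $r'\ge\sqrt{2\hat z}$. Because the solution starts in $\mathcal T$, every slow arc has a predecessor. Going backwards, the durations tend to zero, and hence so do the values of $r$. Summing (6) gives
$$T_0(\hat z)\ge\frac{4\sqrt{2\hat z}}{u_M-u_m}.$$
Equality requires equality in (6) on every arc, a last value $r'=\sqrt{2\hat z}$, and no slow time outside these arcs. These conditions define exactly one limit solution, the stated cascade.

It remains to check (4). Write $z=\varepsilon u_me^q$ and $H=y^2/2+\varepsilon u_m(e^q-q-1)$. Then $H(0)\to0$, and $dH/d\tau=(u-u_m)y$ is at most $u_M\sqrt{2H}$. So $y$ is bounded on bounded slow intervals, and so is $\int z\,dt=y(0)-y+\int u\,d\tau$. Since $T_0$ is continuous, Theorem 1(iv) applies. ∎

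## 3 Multi-timescale analysis

From now on we **include $\tau$ and $s$ among the components of $y$**, with arbitrary initial values. Their equations $\dot\tau=\varepsilon$ and $\dot s=\varepsilon+\sum_i z_i$ have the form required in (1), and (a)–(c) remain valid. An $\varepsilon$-solution is a controlled trajectory parametrized by $s$, and a $0$-solution is a limit solution.

### 3.1 Unified formulation

Put $\zeta=\mathbf e^*(y)z$. On bounded sets $\zeta$ is comparable with $|z|$, and (1) gives

$$
\dot\zeta=\zeta\big(f(y)+O(\varepsilon+|z|)\big). \tag{7}
$$

**Lemma 1.** *Let $\varepsilon_j\ge0$ tend to zero. Let $\gamma_j$ be $\varepsilon_j$-solutions on $[0,S]$, with bounded initial points and controls $u_j$. Then the $\gamma_j$ are uniformly Lipschitz. A subsequence converges uniformly to a limit solution whose control is a weak-$*$ limit of the $u_j$.*

*Proof.* For $\varepsilon>0$, set $\alpha=\varepsilon/(\varepsilon+|z|)$ and $\beta=z/(\varepsilon+|z|)$. Then
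$$y'=\alpha g+h\beta,\qquad z'=A\beta,\qquad |w'|\le\|A\|.$$
By (b), $z$ stays nonnegative and nonzero. Linear growth and Gronwall's inequality bound the solutions and their derivatives. The same bounds hold for $\varepsilon=0$.

Pass to a subsequence along which $\gamma_j$ converges uniformly and $\alpha_j,\beta_j,u_j$ converge weak-$*$. The primitives $I_j$ of $u_j$ converge locally uniformly, and $\alpha_ju_j(\tau_j)=(I_j\circ\tau_j)'$. Hence $\alpha_ju_j(\tau_j)\rightharpoonup\alpha u(\tau)$. Since $g$ is affine in $u$ and $\alpha_j|z_j|\le\varepsilon_j$, the equations for $y$ and $z$ pass to the limit. So does the equation for $w$, because for $\varepsilon>0$ equation (7) gives
$$w=-\varepsilon\log\zeta+O(\varepsilon),\qquad(-\varepsilon\log\zeta)'=-\alpha f+O(\varepsilon).$$

The limit has $w\ge0$, since $z_j$ is bounded. Where $w>0$, the $z_j$ are zero or exponentially small in $\varepsilon_j$, so $z=0$ and $\beta=0$. Where $z\ne0$, we have $\beta_j\to z/|z|$. ∎

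Every point of $\Delta_0$ is a limit of points of $\Delta_\varepsilon$. Thus limit solutions exist for every initial point and every control.

**Lemma 2.** *Let $\gamma$ be a limit solution.*

1. *At an exit point a slow arc ends and a fast arc begins. At an entry point a fast arc ends and a slow arc begins. At the ends of the time interval, the corresponding one-sided statements hold.*
2. *For almost every $s$ with $\gamma(s)\in\mathcal T$,*
$$\beta=(1-\alpha)\mathbf e(y),\qquad \alpha\,a(y,u)=(1-\alpha)b(y).$$
*In particular, $\alpha>0$ and $a(y,u)\ge0$ there.*
3. *If $\gamma$ is regular, it has finitely many arcs and is the only limit solution with its initial point and control. If $\varepsilon_j\to0$ with $\varepsilon_j\ge0$, and $X_j\in\Delta_{\varepsilon_j}$ tends to $\gamma(0)$, then $\varepsilon_j$-solutions from $X_j$ with this control converge to $\gamma$.*

*Proof.* The function $\zeta-w$ is positive exactly on fast arcs and negative exactly on slow arcs. Its derivative is $(\alpha+\mathbf e^*\beta)f(y)+O(|z|)$, and $\alpha+\mathbf e^*\beta$ is bounded away from zero. This proves 1.

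The derivatives of $z$ and $f(y)$ vanish almost everywhere on $\{\gamma\in\mathcal T\}$. The first fact gives $A(y,0,0)\beta=0$, so $\beta=(1-\alpha)\mathbf e$. The second gives the remaining identity in 2.

For 3, finiteness follows from 1 and compactness. Local uniqueness is standard inside an arc, and it follows from 1 at an entry point. It remains to consider an exit point $y_0$.

A fast arc leaving $y_0$ is an orbit of the fast subsystem
$$\dot y=h(y,z,0)z,\qquad\dot z=A(y,z,0)z \tag{8}$$
that tends to $(y_0,0)$ as $t\to-\infty$. Write $z=r\omega$, with $\omega$ in the unit simplex. Then
$$\dot y=rh\omega,\qquad\dot r=r\,\mathbf 1^TA\omega,\qquad\dot\omega=A\omega-(\mathbf 1^TA\omega)\omega.$$
On $\{y=y_0,\ r=0\}$, the flow contracts the simplex uniformly to $\mathbf e(y_0)$, by Perron–Frobenius. The backward limit set of the orbit is compact and invariant, so it is this single point.

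The manifold of equilibria $\{r=0,\ \omega=\mathbf e(y)\}$ is normally hyperbolic there. It has $m-1$ stable eigenvalues and the single unstable eigenvalue $f(y_0)$. By Fenichel's theorem [22], the orbits converging backwards to one of these equilibria form its one-dimensional unstable fiber. Only one branch has $r>0$, which proves uniqueness. The last assertion follows from Lemma 1. ∎

For the rest of Sections 3 and 4, fix $X_*=(y_*,0,0)\in\mathcal T$ and controls $u^\pm\in U$ with
$$0<a(y_*,u^-)<a(y_*,u^+).$$
We call an arc *complete* if $z=0$ and $w=0$ at both of its ends.

### 3.2 Fast formulation

**Lemma 3.** *Near $y_*$ there are $C^3$ coordinates $y=(p,v)$, with $v$ scalar, such that:*

1. *On $\Sigma$ we have $v=0$, $Dv=\nabla f$ and $Dp\;h(y,0,0)\mathbf e(y)=0$.*
2. *The complete fast arcs near $X_*$ form a family with one arc from $(p,v)$ to $(p,-v)$ for each $p$ and each small $v>0$. The arc depends continuously on $(p,v)$ and has duration $O(v)$.*

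*Proof.* At $(y_*,0)$, system (8) has center subspace $\mathbb R^n\times\mathbb R\mathbf e(y_*)$, and all its other eigenvalues have negative real part. It has a local center manifold $W$ of any prescribed finite smoothness, containing every orbit that stays near $(y_*,0)$ for all $t\in\mathbb R$ [23]. In particular, $W$ contains the nearby equilibria $\{z=0\}$ and all nearby complete fast arcs.

In the coordinates $(y,\zeta)$ on $W$, write $z=\zeta\omega(y,\zeta)$. Invariance and (7) give $A(y,0,0)\omega(y,0)=f(y)\omega(y,0)$. Hence $\omega(y,0)=\mathbf e(y)$, and $z>0$ for small $\zeta>0$. Dividing (8) by $\zeta$ gives a vector field $Y$ on $W$ with
$$Yy=h(y,0,0)\mathbf e(y)+O(\zeta),\qquad Y\zeta=f(y)+O(\zeta).$$

On $\Sigma\times\{0\}$ we have $Y^2\zeta=-b<0$, so $\zeta$ is strictly concave along nearby orbits. By the implicit function theorem, the orbit through $(y,0)$ has its other zero of $\zeta$ at time $2f/b+O(f^2)$. This zero lies at
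$$\Pi(y)=y+\frac{2f}{b}\,h\mathbf e+O(f^2),$$
where $b$ is extended off $\Sigma$ by its defining formula. The complete fast arcs are the segments from $y$ to $\Pi(y)$ with $f(y)>0$.

The map $\Pi$ is an involution. On $\Sigma$ it satisfies $\nabla f\,D\Pi=-\nabla f$ and $D\Pi\,h\mathbf e=-h\mathbf e$. Choose a surjective linear map $P$ whose kernel is spanned by $h\mathbf e$ at $y_*$, and set
$$v=\tfrac12(f-f\circ\Pi),\qquad p=\tfrac12P(y+\Pi(y)).$$
Their derivative at $y_*$ is $(\nabla f,P)$, which is invertible because $b\ne0$. Also $v\circ\Pi=-v$ and $p\circ\Pi=p$. All the assertions follow. ∎

### 3.3 Slow formulation

The quotient $f/v$ extends to a positive $C^2$ function equal to $1$ on $\Sigma$. Use the local slow time $d\sigma=(f/v)\,d\tau$. On slow arcs,

$$
\frac{dp}{d\sigma}=G(p,v,u),\qquad\frac{dv}{d\sigma}=F(p,v,u),\qquad\frac{dw}{d\sigma}=-v. \tag{9}
$$

Here $G=(v/f)Dp\,g$ and $F=(v/f)Dv\,g$ are affine in $u$, and $F=a$ on $\Sigma$.

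On a small closed coordinate ball around $y_*$, there are constants $0<a^-<a^+$ with
$$F(\cdot,u^-)\le a^-,\qquad F(\cdot,u^+)\ge a^+.$$
Extend $F$ and $G$ by composing with the projection onto this ball. They are then bounded by some $M$ and are $M$-Lipschitz in $(p,v)$.

Rescale a complete slow arc of duration $\ell>0$ to $\theta\in[0,1]$. We call the result a *flight*. Thus a flight is a solution of
$$\partial_\theta p=\ell G,\qquad\partial_\theta v=\ell F$$
for which $w=-\ell\int_0^\theta v$ is positive on $(0,1)$ and zero at $\theta=1$. Since $v$ vanishes somewhere, $|v|\le M\ell$ on a flight.

## 4 Control near a turning point

### 4.1 Reaching an entry point

Put $b_*=b(y_*)$. The row vector $\nabla f\,h+b_*\mathbf e^*$, evaluated at $(y_*,0,0)$, annihilates $\mathbf e(y_*)$. It therefore equals $-\mathbf kA(y_*,0,0)$ for some row vector $\mathbf k$. With $\nu=f(y)+\mathbf kz$, equations (1) and (7) give

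$$
\dot\nu=\varepsilon a(y_*,u)-b_*\zeta+o(\varepsilon+\zeta),\qquad\dot\zeta=\zeta\big(\nu+O(\varepsilon+\zeta)\big) \tag{10}
$$

as $(y,z,\varepsilon)\to(y_*,0,0)$, uniformly in $u$.

**Lemma 4.** *As $X\in\Delta_0\setminus\mathcal T$ tends to $X_*$, the limit solution from $X$ with control $u^+$ reaches an entry point within time $o(1)$, and is regular until then.*

*Proof.* On a slow arc near $X_*$, $f'$ is bounded below by a positive constant and $w'=-f$. The arc therefore ends within time $o(1)$, with $f>0$.

On a fast arc, use the time $\xi=\int\zeta\,dt$, which is comparable with $s$. By (10), $d\nu/d\xi\le-b_*/2$ and $d\zeta/d\xi=\nu+c(\xi)\zeta$, with $c$ bounded. Multiplying by an integrating factor shows that $\zeta$ reaches zero within time $o(1)$, and that $\nu=f<0$ there. ∎

The next lemma also covers states at the scale $f=O(\sqrt\varepsilon)$, $|z|=O(\varepsilon)$, where the entry-exit approximation does not apply.

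**Lemma 5.** *Let $\varepsilon_j>0$ tend to zero, and let $X_j\in\Delta_{\varepsilon_j}$ tend to $X_*$. For every $\eta>0$, along a subsequence, $X_j$ can be steered in $s$-time at most $\eta$ to points converging to an entry point.*

*Proof.* Using controls on the segment $[u^-,u^+]$, we may write $a(y_*,u)=a_*(1+c)$, where $a_*>0$ is fixed and $c$ ranges over an interval $[-c_*,c_*]$ with $c_*>0$. Set
$$\mu=\varepsilon a_*,\qquad q=\log(b_*\zeta/\mu),\qquad x=\mu(e^q+q-1),\qquad\Phi_\mu(x)=\mu(e^q-q-1).$$
The function $\Phi_\mu(x)=\mu\Phi_1(x/\mu)$ is convex and vanishes only at zero. As $\mu\to0$, it converges locally uniformly to $\Phi_0(x)=|x|$.

In this proof use the time $\hat s=\int(\mu+b_*\zeta)\,dt$, which is comparable with $s$. Then (10) becomes

$$
\frac{dx}{d\hat s}=\nu+O(\varepsilon+\zeta),\qquad\frac{d\nu}{d\hat s}=-\phi+\frac{1-\phi}{2}\,c+o(1),\qquad\phi=\Phi_\mu'(x)=\tanh\frac q2. \tag{11}
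$$

Define the amplitude $R>0$ by $R^2=\nu^2/2+\Phi_\mu(x)+\mu$. Then $\varepsilon+\zeta=O(R^2)$.

*Claim: there is $L$ such that, whenever $|y-y_*|+R\le1/L$, some control doubles $R$ within time $LR$.*

Otherwise there are states with $y_i\to y_*$ and $R_i\to0$ for which no control doubles $R$ within time $iR_i$. We may assume $\mu_i/R_i^2\to\mu_*\in[0,1]$. Rescale by
$$\xi=x/R_i^2,\qquad V=\nu/R_i,\qquad\theta=\hat s/R_i.$$
For $\theta\le i$, the variable $\xi$ is bounded and $|V|<3$. Apply the feedback $c=c_*V/3$. If $\mu_*=1$, first apply $c=c_*$ for a short fixed interval of $\theta$.

A subsequence converges locally uniformly to a bounded solution on $[0,\infty)$ of
$$\partial_\theta\xi=V,\qquad\partial_\theta V=-\phi+\frac{1-\phi}2\,c,\qquad\phi\in\partial\Phi_{\mu_*}(\xi).$$
Its energy $\mathcal E=V^2/2+\Phi_{\mu_*}(\xi)$ initially equals $1-\mu_*$. If this is zero, the short initial push makes it positive, because $\partial_\theta V=c_*/2$ at the origin. Under the feedback,
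$$\partial_\theta\mathcal E=c_*(1-\phi)V^2/6\ge0.$$
Thus $\mathcal E$ has a positive finite limit.

A limit of time translates is a bounded solution on $\mathbb R$ with constant positive energy. It satisfies $(1-\phi)V=0$ and hence $\partial_\theta^2\xi=-\phi$ almost everywhere. On an interval where $\xi<0$ we would have $\phi<0$, so $V=0$ and $\partial_\theta V>0$, which is impossible. Therefore $\xi\ge0$.

On $\{\xi>0\}$ we have $\partial_\theta^2\xi<0$, and on $\{\xi=0\}$ we have $\partial_\theta^2\xi=0$ almost everywhere. So $\xi$ is bounded and concave on $\mathbb R$, hence constant, hence zero. This contradicts $\mathcal E>0$ and proves the claim.

If $\varepsilon\to0$ and the state converges in $\Delta_0$, then $R^2\to\nu^2/2+b_*\zeta+a_*w$. This expression vanishes exactly on $\mathcal T$. In particular, $R(X_j)\to0$.

Fix a small $r>0$, and apply the claim repeatedly until $R=r$. This takes time at most $2Lr$. Meanwhile $y$ moves by $O(r)$, so the claim remains applicable. A subsequence of the endpoints converges to a point of $\Delta_0\setminus\mathcal T$ within $O(r)$ of $X_*$. Now apply $u^+$, and use Lemma 4 and Lemma 2(3). The total time tends to zero with $r$. ∎

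### 4.2 Correction of approximate strategies

A *chain of defect $D>0$ from $p_0$* is a finite sequence of links $(\ell_k,p_k,v_k,u_k)$, $1\le k\le N$. Here $\ell_k\ge0$, the functions $p_k$ and $v_k$ are Lipschitz on $[0,1]$, and $u_k\colon[0,1]\to U$ is measurable. Writing $G_k=G(p_k,v_k,u_k)$ and $v_0=0$, we require:

- **(C1)** $\int_0^\theta v_k\le0$ for all $\theta$, with equality at $\theta=1$.
- **(C2)** $|\partial_\theta v_k-\ell_kF(p_k,v_k,u_k)|\le D\ell_k$.
- **(C3)** $\big|p_k(\theta)-p_0-\sum_{i<k}\ell_i\int_0^1G_i-\ell_k\int_0^\theta G_k\big|\le D$.
- **(C4)** $\sum_kd_k\le D$, where $d_k=|v_{k-1}(1)+v_k(0)|$.

Condition (C1) implies $v_k(0)\le0\le v_k(1)$. For $k\le0$ we add null links with $\ell_k=d_k=0$, $p_k=p_0$, $v_k=0$ and any control.

**Proposition 1.** *There are $T_*,C>0$, depending only on $M$ and $a^\pm$, with the following property. Take a chain of defect $D$ with $0<\sum\ell_k\le T_*$. Let $(\tilde p_0,-r)$, with $r>0$, be sufficiently close to $(p_0,0)$. Then there are $k_0\le0$ and flights $(\tilde\ell_k,\tilde p_k,\tilde v_k,\tilde u_k)$, $k_0<k\le N$, such that:*

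1. *The first flight starts at $(\tilde p_0,-r)$, and every flight has $\tilde v_k(1)>0$.*
2. *Consecutive flights satisfy $\tilde p_k(0)=\tilde p_{k-1}(1)$ and $\tilde v_k(0)=-\tilde v_{k-1}(1)$.*
3. $\displaystyle\sum_k|\tilde\ell_k-\ell_k|+\max_k\|\tilde p_k-p_k\|_\infty+\max_k\|\tilde v_k-v_k\|_\infty\le CD.$

*Proof.* The condition $\int_0^1v=0$ is linear, and both durations and velocity increments add. We therefore add to each link a small flight whose acceleration is well inside $[a^-,a^+]$. This provides room to absorb the errors, even if $u_k$ is extremal.

**Step 1: sizes of the added flights.** Put
$$\bar a=\frac{a^++a^-}2,\qquad\kappa=\frac{a^+-a^-}2,\qquad\chi=\frac{\kappa}{8\bar a},\qquad\delta=KD,$$
where $K$ will be chosen below. For $k\in\mathbb Z$, define
$$\rho_k=\sum_{i=1}^N(1+\chi)^{-|k-i|}\Big(\frac{d_i}{\chi}+\delta\ell_i\Big)>0.$$
Then, with $C_0$ depending only on $\chi$,

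$$
d_k\le\chi\rho_k,\qquad\delta\ell_k\le\rho_k,\qquad|\rho_{k-1}-\rho_k|\le\chi\rho_k,\qquad\sum_k\rho_k\le C_0(D+\delta T_*). \tag{12}
$$

Suppose $|\tilde p_0-p_0|\le D$ and $r\le\rho_0$. Let $k_0\le0$ be the largest nonpositive index with $\rho_{k_0}\le r$, and redefine $\rho_{k_0}=r$. The estimates (12) remain valid for $k>k_0$.

**Step 2: velocities and durations.** Set $\rho_k^-=\rho_{k-1}+v_{k-1}(1)+v_k(0)$. By (12), $|\rho_k^--\rho_k|\le2\chi\rho_k$. Define
$$V_k(\theta)=\rho_k(2\theta-1)+(\rho_k-\rho_k^-)(1-\theta)(1-3\theta),\qquad L_k=\frac{2\rho_k}{\bar a}.$$
Then $V_k(0)=-\rho_k^-$, $V_k(1)=\rho_k$ and $\int_0^1V_k=0$. The derivative of $(1-\theta)(1-3\theta)$ has modulus at most $4$, so

$$
|\partial_\theta V_k/L_k-\bar a|\le4\chi\bar a=\kappa/2. \tag{13}
$$

In particular, $V_k$ is strictly increasing, $|V_k|\le2\rho_k$, and $\int_0^\theta V_k<0$ on $(0,1)$. Put
$$\tilde v_k=v_k+V_k,\qquad\tilde\ell_k=\ell_k+L_k.$$
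The velocities now match exactly, the first one is $-r$, and $\tilde v_k(1)\ge\rho_k>0$. Moreover, $\int_0^\theta\tilde v_k$ is negative on $(0,1)$ and zero at $1$.

**Step 3: controls.** For a variable $\tilde p$, define
$$c_k(\theta,\tilde p)=\frac{\partial_\theta\tilde v_k-\ell_kF(\tilde p,\tilde v_k,u_k)}{L_k}.$$
Let $u_k^*(\theta,\tilde p)$ be the point of $[u^-,u^+]$ at which $F(\tilde p,\tilde v_k,\cdot)$ is closest to $c_k$. It is measurable in $\theta$. It is Lipschitz in $\tilde p$, because $F(\cdot,u^+)-F(\cdot,u^-)\ge2\kappa$. Starting from $\tilde p_0$, solve successively
$$\partial_\theta\tilde p_k=\ell_kG(\tilde p_k,\tilde v_k,u_k)+L_kG(\tilde p_k,\tilde v_k,u_k^*).$$

Let $E=\max_k\|\tilde p_k-p_k\|_\infty$. By (C3),
$$E\le2D+M\sum_kL_k+M\sum_k\ell_k(E+2\rho_k).$$
If $T_*\le\min\{1,1/(2M)\}$, then (12) gives $E\le C_1(D+\delta T_*)$. Here $C_1$ is independent of $K$ and $T_*$. By (C2), (12) and (13),

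$$
\begin{aligned}
|c_k-\bar a|&\le\frac\kappa2+\frac{\ell_k}{L_k}(D+ME+2M\rho_k)\\
&\le\frac\kappa2+\frac{\bar a}{2\delta}(D+ME)+M\bar aT_*\le\frac\kappa2+C_2\Big(\frac1K+T_*\Big),
\end{aligned}
$$

with $C_2$ also independent of $K$ and $T_*$. Choose $K$ large and $T_*$ small, so that the last expression is at most $\kappa$. Then $c_k\in[a^-,a^+]$, and hence $F(\tilde p_k,\tilde v_k,u_k^*)=c_k$ exactly.

The control $\tilde u_k=(\ell_ku_k+L_ku_k^*)/\tilde\ell_k$ lies in $U$. Since $F$ and $G$ are affine in $u$, it generates the required flight. The final estimate follows from (12) and the bound on $E$. ∎

### 4.3 Approximation by finitely many entry-exit processes

**Proposition 2.** *There is $\delta_*>0$ with the following property. Let $\gamma$ be a limit solution on $[0,S]$, where $0<S\le\delta_*$, $\gamma(0)\in\mathcal T$ and $|\gamma(0)-X_*|\le\delta_*$. For every $\eta>0$, each entry point sufficiently close to $\gamma(0)$ is the initial point of a regular solution on $[0,S]$ within distance $\eta$ of $\gamma$.*

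*Proof.* **Step 1: structure of $\gamma$.** By Lemma 4, we may prolong $\gamma$ so that it ends at an entry point or in $\mathcal T$. All its arcs are then complete. For small $\delta_*$, it lies well inside the region described in Section 3. Its local slow time $\sigma$ runs over an interval $[0,T]$ with $T\le T_*$. Lemmas 2 and 3 show that $T>0$ and that every fast arc follows a flight.

The flights occupy at most countably many disjoint open subintervals of $[0,T]$. Let $Z$ be their complement, and put $v=0$ on $Z$. By Lemmas 2(1) and 3, a flight with a nonzero velocity at one end has an adjacent flight there, with the opposite velocity. The only possible exception is at $\sigma=T$.

The increment of $p$ across each fast arc is zero. On $\{\gamma\in\mathcal T\}$, Lemmas 2(2) and 3(1) give $p'=\alpha G(p,0,u)$ almost everywhere. Consequently, the values of $p$ at points with $z=0$ define a function of $\sigma$, and

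$$
p(\sigma)=p(0)+\int_0^\sigma G(p,v,u)\,d\sigma,\qquad F(p,0,u)\ge0\quad\text{a.e. on }Z. \tag{14}
$$

**Step 2: a chain of small defect.** Fix $\lambda\in(0,1)$. Keep finitely many flights, so that the omitted ones have total duration at most $\lambda$. Divide the nondegenerate gaps left in $[0,T]$ into finitely many intervals $I$ of length at most $\lambda$.

Let $u_I$ and $F_I\ge0$ be the averages of $u$ and $F(p,0,u)$ over $I\cap Z$. Replace $I$ by $N'=\lceil1/\lambda\rceil$ identical links
$$\ell=\frac{|I\cap Z|}{N'},\qquad p\equiv p(\inf I),\qquad v(\theta)=F_I\,\ell\,(\theta-\tfrac12),\qquad u\equiv u_I.$$
If $|I\cap Z|=0$, take $\ell=0$, $v=0$ and any control. Arrange these links and the kept flights in chronological order.

Condition (C1) holds because $F_I\ge0$. The function $p$ varies by $O(\lambda)$ on each $I$, the new velocities are $O(\lambda)$, and $F,G$ are affine in $u$. Hence (C2) holds with defect $O(\lambda)$. So does (C3), by (14), since the omitted flights contribute at most $M\lambda$ to the integral.

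For (C4), two adjacent kept flights match exactly, as do the links within one $I$. At every other junction, including the initial one, the speed of a kept flight is either zero or an end speed of an omitted flight. These speeds sum to at most $2M\lambda$. The end speeds of the blocks of new links sum to at most $MT/N'\le MT\lambda$.

We have therefore constructed a chain of defect $O(\lambda)$. Its total duration is at most $T_*$, and it is positive for small $\lambda$.

**Step 3: convergence.** It suffices to treat an arbitrary sequence of entry points $X_j\to\gamma(0)$. Let $\lambda_j\to0$ so slowly that Proposition 1 applies to $X_j$ and the corresponding chain.

For large $j$, the resulting flights stay in the coordinate ball. Joining them by the fast arcs of Lemma 3 gives regular solutions $\gamma_j$. If $\gamma_j$ ends before time $S$, prolong it by flights with constant acceleration $F=\bar a$. These preserve the end speed and have equal durations, so the prolongation is regular.

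Every flight of $\gamma$ is kept for large $j$, and the corresponding flights of $\gamma_j$ converge to it. By Lemma 3, the fast arcs following them converge as well. If $s$ is interior to $\{\gamma\in\mathcal T\}$, then $\sigma(s)$ lies in one of the intervals $I$. The flights replacing that interval are within $O(\lambda_j)$ of $\gamma(s)$.

Thus, for a dense set of $s$, there are $s_j$ with $\gamma_j(s_j)\to\gamma(s)$. Since $s$ is one of the state coordinates, $s_j\to s$. The uniform Lipschitz bound now gives $\gamma_j\to\gamma$ uniformly on $[0,S]$. ∎

## 5 Convergence of optimal control problems

### 5.1 Proof of Theorem 1

Call a limit solution $\gamma$ on $[s_0,s_1]$ *approximable* if the following two statements hold for every sequence $X_j\to\gamma(s_0)$.

- **(A)** If $X_j\in\Delta_{\varepsilon_j}$, where $\varepsilon_j>0$ and $\varepsilon_j\to0$, then $\gamma$ is a uniform limit of $\varepsilon_j$-solutions starting at $X_j$.
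- **(B)** If $X_j\in\Delta_0\setminus\mathcal T$, then $\gamma$ is a uniform limit of regular solutions starting at $X_j$.

A concatenation of approximable solutions is approximable. Regular solutions are approximable by Lemma 2(3), since $\mathcal T$ is closed. We show that every limit solution is approximable.

First suppose that $\gamma$ lies within $\delta_*$ of some $X_*\in\mathcal T$, has duration at most $\delta_*/2$, and first meets $\mathcal T$ at time $s_*$. Prolong it by $\delta_*/2$, and fix $\eta>0$. Proposition 2 gives a neighborhood $\mathcal N$ of $\gamma(s_*)$ from whose entry points regular solutions follow the rest of $\gamma$ within distance $\eta$.

The solution $\gamma$ is regular on $[s_0,s]$ for every $s<s_*$. A diagonal argument therefore gives solutions from $X_j$, regular in case (B), that follow $\gamma$ with error $o(1)$ until time $s_*-o(1)$. Their endpoints tend to $\gamma(s_*)$. If $s_*=s_0$, this step is unnecessary.

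In case (B), Lemma 4 at $\gamma(s_*)$ continues these solutions in time $o(1)$ to entry points in $\mathcal N$. We then follow the regular solutions given by Proposition 2.

In case (A), Lemma 5 at $\gamma(s_*)$ continues a subsequence, in time at most $\eta'\le\eta$, to points converging to an entry point. This entry point lies in $\mathcal N$ if $\eta'$ is small. Lemma 2(3) then continues the solutions along the regular solution given by Proposition 2.

In both cases, the Lipschitz bound shows that the resulting solutions are within $O(\eta)$ of $\gamma$ on $[s_0,s_1]$ for large $j$. The argument applies to every subsequence and every $\eta$, so $\gamma$ is approximable.

By compactness, an arbitrary limit solution can be divided into finitely many pieces that are either regular or of the type just considered. Hence it is approximable.

*Proof of (i).* Lemma 1 shows that $\mathcal S_0(X_0)$ is nonempty and compact, and that $\mathcal S_\varepsilon(X_\varepsilon)$ eventually lies in any neighborhood of it. Property (A), applied to a finite net of $\mathcal S_0(X_0)$, gives the opposite inclusion.

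For continuity, let $X_j\to X_0$ in $\Delta_0$. Choose $\varepsilon_j\to0$ and $X_j'\in\Delta_{\varepsilon_j}$ within $1/j$ of $X_j$ such that $\mathcal S_{\varepsilon_j}(X_j')$ is within $1/j$ of $\mathcal S_0(X_j)$. The former sets converge to $\mathcal S_0(X_0)$, and so do the latter.

*Proof of (ii).* Apply (B) with $X_j=X_0$, and then Lemma 2(3).

*Proof of (iii).* Applying (A) to a minimizer gives the upper bound. Applying Lemma 1 to asymptotically optimal trajectories gives the lower bound and the statement about their accumulation points.

*Proof of (iv).* Suppose a limit solution reaches $\varphi\ge c'>c$ at slow time $\tau$. By (A), true trajectories reach $\varphi\ge c$ by slow time $\tau+o(1)$. This proves the upper bound.

By (4), we have $s\le T+C_T$ whenever $\tau\le T$. Lemma 1, applied to nearly optimal trajectories, therefore proves the lower bound. By (A), limit solutions also satisfy $s\le T+C_T$ whenever $\tau<T$. So $T_0(c)$ is attained, by compactness, when it is finite. Finally, the monotone function $T_0$ has at most countably many discontinuities. ∎

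### 5.2 Example

Consider the SEIR model with slow demography and vaccination rate $u\in[0,u_M]$:

$$
\begin{aligned}
\dot y&=\varepsilon(1-y-uy)-R_0yz_2,\\
\dot z_1&=R_0yz_2-(k+\varepsilon)z_1,\\
\dot z_2&=kz_1-(1+\varepsilon)z_2.
\end{aligned}
$$

Take $k>0$, $R_0>1$, $u_M>0$, and a limiting initial state with $y>0$. Since $y'\ge-(1+u_M+R_0)y$, the variable $y$ has a positive lower bound on each bounded $s$-interval. Below this bound we can modify $A$ so that (b) holds without creating new zeros of $f$.

The turning set is $\{y=1/R_0\}$. On it $df/dy>0$, and
$$b=\frac{df}{dy}\,\mathbf e_2>0,\qquad a=\frac{df}{dy}\Big(1-\frac{1+u}{R_0}\Big).$$
So (c) holds. The inequalities $\dot y+\dot z_1\le\varepsilon-kz_1$ and $\dot y+\dot z_1+\dot z_2\le\varepsilon-z_2$ give (4).

All of Theorem 1 therefore applies. This includes the case $u_M>R_0-1$, in which vaccination can push the population back across the epidemic threshold. Sliding along $\mathcal T$ represents an endemic phase.

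## Appendix A. Failure without the condition on $a$

We adapt the example of Bressan and Schatzman [12, 13]. Consider the uncontrolled system
$$\dot\tau=\varepsilon,\qquad\dot y=\varepsilon a(\tau)-z,\qquad\dot z=zy.$$

For $k\ge0$, put $r_k=e^{-k^2}$ and $I_k=[2^{-k-1},2^{-k}]$. On $I_k$, let $a$ be a rescaled copy of a fixed nonnegative, even, smooth bump. Give it mass $r_k+r_{k+1}$ and half-width $2^{-k-3}e^{-2k-1}$. Center it at the point dividing $I_k$ in the ratio $r_k:r_{k+1}$, and set $a=0$ elsewhere. The $j$th derivative of $a$ is $O(e^{-k^2+C_jk})$ on $I_k$, so $a$ is smooth. Assumptions (a) and (b) hold, and $b=1$.

One limit solution from $\tau=y=z=w=0$ stays in $\mathcal T$, with $\alpha=1/(1+a)$. Another has a slow arc on each $I_k$, going from $y=-r_{k+1}$ to $y=r_k$. Indeed, $y$ is nondecreasing on this arc, and the position of the bump gives $\int_{I_k}y\,d\tau=0$.

Thus $\mathcal S_0$ contains two different curves, whereas each $\mathcal S_\varepsilon(X_\varepsilon)$ is a single curve. Hausdorff convergence is impossible.

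## References

1. J. Borsotti, C. Kuehn, M. Sensi. On the optimal control of entry-exit phenomena in planar fast-slow dynamical systems. arXiv:2609.25747, 2026.
2. P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.
3. Z. Artstein, V. Gaitsgory. The value function of singularly perturbed control systems. *Appl. Math. Optim.* 41, 2000.
4. O. Alvarez, M. Bardi. Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations. *Mem. Amer. Math. Soc.* 204, 2010.
5. P. De Maesschalck, S. Schecter. The entry-exit function and geometric singular perturbation theory. *J. Differential Equations* 260, 2016.
6. T.-H. Hsu. On bifurcation delay: an alternative approach using geometric singular perturbation theory. *J. Differential Equations* 262, 2017.
7. T.-H. Hsu, S. Ruan. Relaxation oscillations and the entry-exit function in multidimensional slow-fast systems. *SIAM J. Math. Anal.* 53, 2021.
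8. P. Kaklamanos, C. Kuehn, N. Popović, M. Sensi. Entry-exit functions in fast-slow systems with intersecting eigenvalues. *J. Dynam. Differential Equations* 37, 2025.
9. J. Borsotti. The entry-exit function and nilpotent corrections in multidimensional slow-fast systems. arXiv:2610.15670, 2026.
10. M.-M. Beldiman, A.-D. Halanay. Siphon faces in slow-fast mass-action networks. arXiv:2611.21420, 2026.
11. Alberto Bressan, F. Rampazzo. On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B* (7) 2, 1988.
12. Aldo Bressan. Incompatibilità dei teoremi di esistenza e di unicità del moto per un tipo molto comune e regolare di sistemi meccanici. *Ann. Scuola Norm. Sup. Pisa* (3) 14, 1960.
13. M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.* 2, 1978.
14. P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154, 2000.
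15. G. Buttazzo, D. Percivale. On the approximation of the elastic bounce problem on Riemannian manifolds. *J. Differential Equations* 47, 1983.
16. D. E. Stewart, M. Anitescu. Optimal control of systems with discontinuous differential equations. *Numer. Math.* 114, 2010.
17. T. Westenbroek, X. Xiong, A. D. Ames, S. S. Sastry. Technical report: optimal control of piecewise-smooth control systems via singular perturbations. arXiv:1903.11781, 2019.
18. A. T. Fuller. Relay control systems optimized for various performance criteria. *Proceedings of the First IFAC World Congress*, Moscow, 1960.
19. M. Caponigro, R. Ghezzi, B. Piccoli, E. Trélat. Regularization of chattering phenomena via bounded variation control. arXiv:1303.5796, 2013.
20. G. L. Oppo, A. Politi. Toda potential in laser equations. *Z. Phys. B* 59, 1985.
21. T. Tao. Global regularity of wave maps I. Small critical Sobolev norm in high dimension. *Int. Math. Res. Not.*, 2001.
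22. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.
23. A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported* 2, 1989.
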